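# Optimal Pricing in Repeated Posted-Price Auctions: Arbitrary Discounts and Quadratically Many Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller commits to a posted-price algorithm and repeatedly faces one strategic buyer with a fixed private valuation. The two may discount the future differently. Vanunts and Drutsa reduced the search for an optimal algorithm to a problem in $2^T-1$ variables, provided that the horizon $T$ is finite, the buyer's discount is regular, and the seller is at least as patient at every round. We strengthen this theorem in two ways.

First, we give an exact reduction that needs none of the three conditions. Second, we show that the exponential dimension is unnecessary when the valuation has a monotone hazard rate and the discounts are, for example, geometric with a less patient buyer. Under every optimal algorithm, the buyer then rejects a bounded number of offers after his first purchase, and only $O(T^2)$ of the $2^T$ histories occur. The order $T^2$ is attained by the uniform distribution. For fixed discount rates, this structure also yields a $(1-\varepsilon)$-optimal algorithm in time polynomial in $1/\varepsilon$, even in the infinite game.

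## 1 Introduction

In an ad exchange, the same advertiser is often the only bidder for a long stream of similar impressions. The reserve price then acts as a posted price, which the seller may adjust after each decision of the buyer. The buyer anticipates this and may turn down a profitable offer to obtain lower prices later [2, 4, 6].

We consider the Bayesian version of this scenario, studied by Vanunts and Drutsa [10, 11]. They showed that the constant Myerson price is optimal under equal discounts. They also showed that a less patient seller should offer a "big deal", charging for all goods at the first round. Their key result [10, Theorem 2] treats the harder case of a less patient buyer. It expresses the optimal revenue as the maximum of a bilinear form in $\mathbf v$ and $1-F(\mathbf v)$, where $F$ is the distribution function and $\mathbf v$ consists of $2^T-1$ thresholds.

That theorem requires a finite horizon, a regular buyer's discount (all subset sums are distinct), and an inequality between the discount rates at every round. The removal of each condition is left open in [10]. Moreover, the number of variables is exponential in $T$.

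We start by removing all three conditions (see Theorem 1). The optimal revenue is the maximum of one functional over the distributions of buyer strategies. Its new ingredient is an optimal stopping problem that decides when each unit of the goods is paid for. The three regimes of [10] are special cases.

We then turn to a buyer who is uniformly less patient than the seller, which includes all geometric discounts with rates $0<\gamma_{\mathtt B}<\gamma_{\mathtt S}<1$. For every valuation distribution, we bound the expected number of rejections by the buyers above any positive valuation, independently of $T$ (see Prop. 3). For distributions with a monotone hazard rate, we prove that every optimal algorithm generates only $O(T^2)$ histories, all from an explicit family of polynomial size (see Theorem 2). This class contains all the distributions used in the experiments of [10].

Finally, we show that $T^2$ is the right order and that Myerson's regularity cannot replace the hazard rate condition (see Sec. 4.3). We also derive a polynomial approximation scheme (see Sec. 4.4).

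The main conclusion is that the exact optimum uses a very small part of the pricing tree. A rejection costs the seller a sale. It pays off only if it raises the prices of many buyers whose total purchases are larger by roughly the weight of the rejected good. These weights decay geometrically, so the same buyers cannot justify many rejections.

## 2 Preliminaries, problem statement and related work

### 2.1 Setup of repeated posted-price auctions

The game has $T\in\mathbb N\cup\{\infty\}$ rounds. A *buyer strategy* is a sequence $\mathbf a\in\mathfrak S:=\{0,1\}^T$, where $a_t=1$ means acceptance. A *pricing algorithm* $\mathcal A$ is announced in advance and sets the price $p_t=\mathcal A(a_1\dots a_{t-1})\in[0,\infty]$. An infinite price withholds the good, and $0\cdot\infty:=0$.

We write $b_t>0$ and $s_t\ge0$ for the discounts of the buyer and the seller. Both are summable, and $b_1=s_1=1$. The surplus at valuation $v$ and the revenue are
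$$\mathrm{Sur}(\mathcal A,v,\mathbf a):=\sum_t b_ta_t(v-p_t),\qquad \mathrm{Rev}(\mathcal A,\mathbf a):=\sum_t s_ta_tp_t .$$
A *best reply* at $v$ is a strategy that maximizes the surplus. The *strategic revenue* $\mathrm{SRev}(\mathcal A,v)$ is the largest revenue of a best reply.

Put $c_t:=s_t/b_t$ and $\bar c_t:=\max_{j\le t}c_j$. The rate condition of [10] says that $c_t$ is non-decreasing. We assume only that
$$\bar\Gamma:=\sum_t b_t\bar c_t<\infty. \tag{1}$$
This holds automatically if $T<\infty$, if $c_t$ is non-decreasing, or if $s_t\le b_t$ for all $t$. When it fails, the revenue is unbounded (see Remark 1).

### 2.2 Notation and auxiliary definitions

Let $B_t:=\sum_{j\ge t}b_j$, $S_t:=\sum_{j\ge t}s_j$ and $\Gamma:=B_1$. The *quantity* and the *payment* of a strategy are
$$q(\mathbf a):=\sum_tb_ta_t,\qquad \pi(\mathbf a):=\sum_tb_ta_tp_t .$$
A *history* $\mathfrak n$ is a finite prefix $\mathbf a_{1:t}$ of a strategy. We define $q(\mathfrak n)$ and $\pi(\mathfrak n)$ by appending zeros. The strategy $\mathfrak n1^*$ follows $\mathfrak n$ and then always accepts. The strategy $\mathbf a^{+t}$ is obtained from $\mathbf a$ by setting $a_t=1$.

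We lay the purchased goods side by side on the half-line, so that the good of round $t$ occupies the segment $[q(\mathbf a_{1:t-1}),q(\mathbf a_{1:t}))$. Points of the half-line are called *units*. Let $\tau_x(\mathbf a)$ be the round whose segment contains the unit $x$, with $\tau_x(\mathbf a):=\infty$ for $x\ge q(\mathbf a)$. For a function $\psi\ge0$, set
$$w_{\mathbf a}(x):=\begin{cases}c_{\tau_x(\mathbf a)},&x<q(\mathbf a),\\0,&x\ge q(\mathbf a),\end{cases}\qquad R_\psi(\mathbf a):=\int_0^\infty\psi(x)w_{\mathbf a}(x)\,dx .$$
The *tariff* with marginal price $\psi$ is the algorithm that, after a history $\mathfrak n$ of length $t-1$, posts the average of $\psi$ over $[q(\mathfrak n),q(\mathfrak n)+b_t)$. Its revenue from $\mathbf a$ is $R_\psi(\mathbf a)$.

### 2.3 Problem statement

The valuation $V\ge0$ has a known distribution $D$ with finite mean and distribution function $F$. The *inverse demand* is
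$$P(u):=\max\{p:\mathbb P[V\ge p]\ge u\}\quad(0<u\le1),\qquad P(0):=\lim_{u\downarrow0}P(u).$$
We study $\mathrm{OPT}:=\sup_{\mathcal A}\mathbb E[\mathrm{SRev}(\mathcal A,V)]$.

**Lemma 1.** *Every algorithm has a response, that is, a Borel map $v\mapsto\mathbf a(v)$ that selects a best reply of the largest revenue. The value $\mathrm{OPT}$ is finite and attained. The supremum is the same if prices must be finite and the buyer breaks ties against the seller.*

The proof is deferred to Appendix A.1. Thus our conventions on ties and infinite prices do not affect the optimal value. In the setting of [10, Theorem 2], where $D$ is continuous, ties have probability zero.

A *law* is a Borel probability measure on $\mathfrak S$. Given an algorithm, we fix any response and call the distribution of $\mathbf a(V)$ the *law of the algorithm*. A strategy is *used* if it has positive probability.

### 2.4 Related work

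Most studies of this scenario minimize worst-case regret, against a myopic buyer [5] or a strategic one [2, 4, 6]. Recently, Zuo [12] obtained tight regret bounds for menus of lotteries. For an undiscounted seller and a finite horizon, he also showed, by postponing payments, that posted prices are equivalent to direct mechanisms with binary allocations. In contrast to these works, we describe the exact Bayesian optimum.

The closest works are [10] and its conference version [11]. They reach long games through low-dimensional approximations, and [10] lowers the dimension exactly for $T=2,3$. To the best of our knowledge, no exact reduction of polynomial dimension was known.

Several ingredients are borrowed. Our tariffs extend the completely active algorithms of [10]. Our prepayments develop the suggestion, made in a footnote to Sec. 6 there, to use the "big deal" at intermediate rounds. Convex tariffs and their duality with the surplus are standard in screening [7, 9], as is the passage to quantiles [3, 8]. The small rebate that breaks ties in Lemma 1 is folklore. Corollary 1 is a counterpart, for a strategic buyer, of the incomplete learning found by Aghion et al. [1] for an experimenting monopolist.

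## 3 Arbitrary discounts of the seller and the buyer

### 3.1 The optimization functional

A payment that costs the buyer $1$ is worth $c_t$ to the seller if it is made at round $t$. The seller may therefore wish to charge for a unit before delivering it.

Let $E$ be a set of histories that end with an acceptance. Let $\sigma_E(\mathbf a)$ be the first $t$ with $\mathbf a_{1:t}\in E$, or $\infty$ if there is none. Define $w^E_{\mathbf a}(x)$ like $w_{\mathbf a}(x)$, with $\min\{\sigma_E(\mathbf a),\tau_x(\mathbf a)\}$ in place of $\tau_x(\mathbf a)$.

**Definition 1.** Given a law $\mu$, the set $E$ is *safe* for the unit $x$ if $\mu\{\sigma_E<\infty,\ q\le x\}=0$. In words, almost every buyer who reaches $E$ receives this unit. Put
$$G_\mu(x):=\mu\{q>x\},\qquad \phi_\mu(x):=P(G_\mu(x)),\qquad W_\mu(x):=\sup_E\int w^E_{\mathbf a}(x)\,d\mu(\mathbf a),$$
where $E$ ranges over the finite sets that are safe for $x$. The *optimization functional* is
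$$L(\mu):=\int_0^\Gamma\phi_\mu(x)W_\mu(x)\,dx .$$

Thus $W_\mu(x)$ is the value of a stopping problem that does not involve $D$. If $c_t$ is non-decreasing, then $E=\emptyset$ is best, and
$$W_\mu(x)=\int w_{\mathbf a}(x)\,d\mu(\mathbf a),\qquad L(\mu)=\int R_{\phi_\mu}(\mathbf a)\,d\mu(\mathbf a). \tag{2}$$

### 3.2 The reduction

**Lemma 2.** *For every algorithm there is a non-decreasing right-continuous $\psi:[0,\infty)\to[0,\infty]$ with the following properties. With $\Phi(x):=\int_0^x\psi$, every strategy satisfies $\pi(\mathbf a)\ge\Phi(q(\mathbf a))$. For a best reply $\mathbf a$ at $v$, equality holds and*
$$\psi(x)\le v\le\psi(q(\mathbf a))\quad\text{for }x<q(\mathbf a), \tag{3}$$
*where the right inequality also holds when $q(\mathbf a)=0$.*

*Proof.* Let $U(v)\ge0$ be the optimal surplus, so $U(0)=0$. Define $\Phi(x):=\sup_{v\ge0}(vx-U(v))$. This function is convex, non-decreasing and lower semicontinuous, and $\Phi(0)=0$. It is therefore the integral of its right derivative $\psi$, where $\psi(x):=\infty$ if $\Phi=\infty$ to the right of $x$.

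The inequalities $vq(\mathbf a)-\pi(\mathbf a)\le U(v)$ give $\pi(\mathbf a)\ge\Phi(q(\mathbf a))$. For a best reply at $v$, we have $\pi(\mathbf a)=vq(\mathbf a)-U(v)\le\Phi(q(\mathbf a))$. So equality holds and $v$ is a subgradient of $\Phi$ at $q(\mathbf a)$, which gives (3). ∎

**Proposition 1.** *An algorithm with law $\mu$ earns at most $L(\mu)$ in expectation. If $c_t$ is non-decreasing, then also $\mathrm{SRev}(\mathcal A,v)\le R_\psi(\mathbf a(v))$, with $\psi$ from Lemma 2.*

*Proof.* Let $E_x$ consist of the histories $\mathfrak n$ that end with an acceptance and have $\pi(\mathfrak n)>\Phi(x)$. This set is safe for $x$, because a best reply with quantity at most $x$ pays at most $\Phi(x)$.

Fix $\mathbf a=\mathbf a(v)$. Suppose that $x<q(\mathbf a)$ and $\psi(x)>0$, and let $t=\tau_x(\mathbf a)$. Then $\pi(\mathbf a_{1:t})\ge\Phi(q(\mathbf a_{1:t}))>\Phi(x)$, so $\sigma_{E_x}(\mathbf a)\le\tau_x(\mathbf a)$.

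For any round $t$, we have $\sigma_{E_x}(\mathbf a)=t$ exactly when $\pi(\mathbf a_{1:t-1})\le\Phi(x)<\pi(\mathbf a_{1:t})$. The integral of $\psi$ over these $x$ is $b_ta_tp_t$. Hence
$$\mathrm{Rev}(\mathcal A,\mathbf a)=\int\psi(x)\,w^{E_x}_{\mathbf a}(x)\,dx .$$
For non-decreasing $c_t$, we have $w^{E_x}_{\mathbf a}\le w_{\mathbf a}$, which proves the second claim.

In general, the finite subsets of $E_x$ are safe, so Fatou's lemma gives $\int w^{E_x}_{\mathbf a}(x)\,d\mu\le W_\mu(x)$. By (3), $G_\mu(x)\le\mathbb P[V\ge\psi(x)]$. Thus $\psi\le\phi_\mu$ wherever $G_\mu>0$, and integration proves the first claim. ∎

**Proposition 2.** *Every law $\mu$ satisfies $L(\mu)\le\mathrm{OPT}$.*

*Proof.* Enumerate the finite sets $E$, starting with $\emptyset$, and fix $k$. For each $x\in[0,\Gamma)$, consider the safe sets among the first $k$. Let $E_x$ be the first of them that maximizes $\int w_{\mathbf a}^E(x)\,d\mu$. This choice is Borel in $x$.

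Put $\theta_x:=\min\{\sigma_{E_x},\tau_x\}$. The event $\theta_x(\mathbf a)=t$ depends only on $\mathbf a_{1:t}$ and implies $a_t=1$. After a history $\mathfrak n$ of length $t-1$, post the price
$$\mathcal A(\mathfrak n):=\frac1{b_t}\int_0^\Gamma\phi_\mu(x)\,\mathbb I\{\theta_x(\mathfrak n1^*)=t\}\,dx. \tag{4}$$
Every strategy then pays $\pi(\mathbf a)\ge\int_0^{q(\mathbf a)}\phi_\mu$.

By safety and Fubini's theorem, $\mu$-almost every $\mathbf a$ has $\theta_x(\mathbf a)=\infty$ for almost all $x\ge q(\mathbf a)$. Such a strategy pays exactly $\int_0^{q(\mathbf a)}\phi_\mu$ and yields the revenue $\int\phi_\mu(x)w^{E_x}_{\mathbf a}(x)\,dx$.

Draw $\mathbf a\sim\mu$, and then draw $\zeta$ uniformly between $\mu\{q>q(\mathbf a)\}$ and $\mu\{q\ge q(\mathbf a)\}$. The variable $\zeta$ is uniform on $[0,1]$, so $V:=P(\zeta)$ has distribution $D$. We have $\phi_\mu\le V$ to the left of $q(\mathbf a)$ and $\phi_\mu\ge V$ to the right. Hence $q(\mathbf a)$ maximizes $Vy-\int_0^y\phi_\mu$ over $y$, and $\mathbf a$ is almost surely a best reply at $V$. Therefore
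$$\mathbb E[\mathrm{SRev}(\mathcal A,V)]\ge\int_0^\Gamma\phi_\mu(x)\int w^{E_x}_{\mathbf a}(x)\,d\mu(\mathbf a)\,dx .$$
The right side increases to $L(\mu)$ as $k$ grows. ∎

Lemma 1 and Propositions 1 and 2 give our first main result.

**Theorem 1.** *For every horizon $T\le\infty$, all discounts satisfying (1), and every distribution with finite mean,*
$$\mathrm{OPT}=\max_\mu L(\mu).$$
*The law of every optimal algorithm is a maximizer. Conversely, let $\mu$ be a maximizer. If $T<\infty$, then the prices (4), built from the best safe sets, are optimal. If $c_t$ is non-decreasing, then the tariff with marginal price $\phi_\mu$ is optimal for any $T$.*

**Remark 1** (equal discounts and a less patient seller). Let $\mu$ put mass $u$ on $1^T$ and the rest on $0^T$. Each set $\{1^t\}$ is then safe for all $x<\Gamma$, so $L(\mu)=\bar\Gamma\,uP(u)$. Proposition 2 does not use (1). Hence the revenue is unbounded when (1) fails, unless $V=0$ almost surely.

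If $s_t\le b_t$ for all $t$, then $\bar\Gamma=\Gamma$ and $W_\mu\le G_\mu$ for every law. This gives $\mathrm{OPT}=\Gamma\max_uuP(u)$, the value found in [10, Theorem 1 and Prop. 2].

**Remark 2** (the bilinear form). Let $c_t$ be non-decreasing and $D$ continuous. Take a finite family $\mathbf a^0=0^T,\mathbf a^1,\dots,\mathbf a^k$ with quantities $q^0\le\dots\le q^k$. For $0\le v_1\le\dots\le v_k$, consider
$$(1-F(\mathbf v))^\intercal\,\Xi\,\mathbf v,\qquad \Xi_{ij}:=\int_{q^{j-1}}^{q^j}(w_{\mathbf a^i}-w_{\mathbf a^{i-1}})\,dx. \tag{5}$$
Define $\mu$ by $\mu\{\mathbf a^j,\dots,\mathbf a^k\}=1-F(v_j)$. Summation by parts shows that (5) equals $\sum_jv_j\int_{q^{j-1}}^{q^j}W_\mu$. This is at most $L(\mu)$, with equality if $v_j=P(\mu\{\mathbf a^j,\dots,\mathbf a^k\})$ for all $j$. For the family of all strategies, (5) is the form of [10, Theorem 2].

The stopping problem cannot be dropped if $c_t$ decreases at some round. In that case $\bar\Gamma>S_1$. For $D$ supported near $1$, Remark 1 gives a revenue close to $\bar\Gamma$, whereas (5) never exceeds $S_1\mathbb E[V]$.

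## 4 Less patient buyer

From now on we assume a uniform version of the rate condition of [10]. There are constants $\alpha>0$, $\rho>1$ and $\delta<1$ such that
$$\alpha\le\frac{b_{t+1}}{b_t},\qquad \rho\,\frac{b_{t+1}}{b_t}\le\frac{s_{t+1}}{s_t}\le\delta\qquad\text{for all }t<T. \tag{U}$$
Geometric discounts with $0<\gamma_{\mathtt B}<\gamma_{\mathtt S}<1$ satisfy (U). Put
$$\Delta:=\frac1{1-\delta},\qquad C:=\Delta^2+1+\frac2{\rho-1}.$$
Both discounts decrease, and we have $c_{t+1}\ge\rho c_t$, $B_t\le\Delta b_t$ and $S_t\le\Delta s_t$. In particular, (2) applies.

We fix an optimal algorithm and its law $\mu$, and we drop the subscript in $G_\mu,\phi_\mu,W_\mu$.

### 4.1 Arbitrary distributions: the number of rejections

The first lemma measures what a rejection costs the seller. The second limits what all rejections together can bring.

**Lemma 3.** *If $a_t=0$ and $\psi\ge0$ is non-decreasing, then $R_\psi(\mathbf a^{+t})\ge R_\psi(\mathbf a)+s_t\,\psi(q(\mathbf a))$.*

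*Proof.* The function $w_{\mathbf a}$ is non-decreasing on $[0,q(\mathbf a))$. Hence, for $y\ge0$,
$$\int_y^\infty w_{\mathbf a}=\max\Big\{\sum_jc_jz_j:\ 0\le z_j\le a_jb_j,\ \sum_jz_j\le(q(\mathbf a)-y)^+\Big\}.$$
Passing to $\mathbf a^{+t}$ relaxes the constraints. If $y\le q(\mathbf a)$, it also allows us to set $z_t=b_t$ in any feasible point, which adds $s_t$. It remains to integrate over the level sets of $\psi$, which are half-lines. ∎

**Lemma 4.** *For every strategy $\mathbf a$ and every $y\ge0$,*
$$\sum_t\frac1{s_t}\int_y^{y+b_t}w_{\mathbf a}\le C .$$

*Proof.* The segment of any single round $j$ contributes at most
$$\sum_t\frac{c_j\min\{b_j,b_t\}}{s_t}=\sum_{t\le j}\frac{s_j}{s_t}+\sum_{t>j}\frac{c_j}{c_t}\le\Delta+\frac1{\rho-1}.$$
We use this bound for the first two segments that meet $[y,\infty)$, say those of rounds $j_1<j_2$. Any later segment starts beyond $y+b_{j_2}$, so it meets $[y,y+b_t)$ only if $t<j_2$. The later segments thus contribute at most $\sum_{t<j_2<j}s_j/s_t\le(\Delta-1)^2$ in total. The three bounds add up to $C$. ∎

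**Proposition 3.** *Let $Z$ be the number of rejections in $\mathbf a(V)$. For every $l>0$,*
$$l\cdot\mathbb E\big[Z\,\mathbb I\{V\ge l\}\big]\le C\,\mathbb E[(V-l)^+].$$

*Proof.* Take $\psi$ from Lemma 2 and write $\mathbf a=\mathbf a(V)$. By Proposition 1 and (3), $\mathrm{OPT}\le\mathbb E[R_\psi(\mathbf a)]<\infty$.

Fix a round $t$. Let $\tilde{\mathbf a}:=\mathbf a^{+t}$ if $V\ge l$, and $\tilde{\mathbf a}:=\mathbf a$ otherwise. Let $\chi:=(\psi-l)^+$, extended by zero to negative arguments, and set
$$\tilde\psi(x):=\min\{\psi(x),l\}+\chi(x-b_t).$$

We claim that $\tilde\psi(x)\le V$ for $x<q(\tilde{\mathbf a})$. If $V<l$, this follows from $\tilde\psi\le\psi$ and (3). If $V\ge l$, then $x-b_t<q(\mathbf a)$, so $\chi(x-b_t)\le V-l$.

Let $\tilde\mu$ be the distribution of $\tilde{\mathbf a}$. The claim gives $\tilde\psi\le\phi_{\tilde\mu}$ wherever $G_{\tilde\mu}>0$. Hence $\mathbb E[R_{\tilde\psi}(\tilde{\mathbf a})]\le L(\tilde\mu)\le\mathbb E[R_\psi(\mathbf a)]$.

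When $V\ge l$, (3) gives $\tilde\psi(q(\mathbf a))\ge l$. By Lemma 3 and Fubini's theorem,
$$s_t\,l\,\mathbb P[V\ge l,\ a_t=0]\le\mathbb E\big[R_\psi(\mathbf a)-R_{\tilde\psi}(\mathbf a)\big]=\mathbb E\int_{[0,q(\mathbf a))}\Big(\int_y^{y+b_t}w_{\mathbf a}\Big)\,d\chi(y).$$
Divide by $s_t$, sum over $t$, and apply Lemma 4. By (3), the measure $d\chi$ of $[0,q(\mathbf a))$ is at most $(V-l)^+$. ∎

**Corollary 1.** *Even if $T=\infty$, almost every buyer with $V>0$ rejects finitely many offers. Hence $\mu$ is concentrated on countably many strategies.*

### 4.2 Monotone hazard rate: quadratically many histories

**Definition 2.** Let $\lambda\ge1$. A distribution is *$\lambda$-MHR* if it has a density $f$ that is positive on an open interval and zero elsewhere, and its hazard rate $h:=f/(1-F)$ satisfies $h(v)\le\lambda h(v')$ for all $v\le v'$ in this interval.

The case $\lambda=1$ is the usual monotone hazard rate condition. Any density that lies between two positive constants on a bounded interval, and vanishes elsewhere, is $\lambda$-MHR with $\lambda$ equal to their ratio.

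In this subsection $D$ is $\lambda$-MHR. We use the identity
$$\int_{P(u)}^{P(u')}h=\ln(u/u'),\qquad 0<u'\le u\le1. \tag{6}$$

**Lemma 5.** *We have $\mu(1^T)\ge u_0:=\frac12e^{-2C\lambda^2}$. In particular, $G\ge u_0$ on $[0,\Gamma)$.*

*Proof.* Let $u:=2u_0$ and $l:=P(u)$. By (6), $\ln(1/u)\le\lambda l\,h(l)$ and $\mathbb P[V>l+y]\le ue^{-yh(l)/\lambda}$ for $y\ge0$. Therefore
$$\mathbb E[(V-l)^+]\le\frac{u\lambda}{h(l)}\le\frac{ul\lambda^2}{\ln(1/u)}=\frac{ul}{2C}.$$
By Proposition 3, $\mathbb P[V\ge l,\ Z\ge1]\le u/2$. Since $\mathbb P[V\ge l]=u$, the claim follows. ∎

A rejection is *late* if it comes after the first acceptance. Put
$$\kappa:=\frac{u_0}{\lambda^2\Delta},\qquad M_i:=\frac1{s_i}\int_0^{b_i}W .$$
The numbers $M_i$ are finite, and they are positive by Lemma 5.

**Lemma 6.** *Let a used strategy $\mathbf a$ have its first acceptance at round $i$ and a late rejection at round $t$. Then $[q(\mathbf a),q(\mathbf a)+b_t)\subset[b_i,B_i)$ and*
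$$\frac1{s_t}\int_{q(\mathbf a)}^{q(\mathbf a)+b_t}W\ge\kappa M_i .$$

*Proof.* Write $q=q(\mathbf a)$. The inclusion holds because $q\ge b_i$ and $q+b_t=q(\mathbf a^{+t})\le B_i$.

Let $\varepsilon:=\mu(\mathbf a)/2$ and $v^*:=P(G(q)+\varepsilon)$. Move mass $\varepsilon$ from $\mathbf a$ to another strategy $\tilde{\mathbf a}$, and let $\tilde\phi$ be the marginal price of the new law. Since $\mu$ maximizes $L$,
$$\int(\tilde\phi-\phi)W+\varepsilon\big(R_{\tilde\phi}(\tilde{\mathbf a})-R_{\tilde\phi}(\mathbf a)\big)\le0. \tag{7}$$

First take $\tilde{\mathbf a}=\mathbf a^{+t}$. Then $G$ grows by $\varepsilon$ on $[q,q+b_t)$ and is unchanged elsewhere. On this interval $\phi\ge\tilde\phi\ge v^*$, so (6) and Lemma 5 give
$$(\phi-\tilde\phi)\,h(v^*)/\lambda\le\ln(1+\varepsilon/G)\le\varepsilon/u_0 .$$
By Lemma 3, the bracket in (7) is at least $s_tv^*$. Thus
$$s_t\,v^*h(v^*)\le\frac\lambda{u_0}\int_q^{q+b_t}W. \tag{8}$$

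Now take $\tilde{\mathbf a}=0^T$. Then $G$ drops by $\varepsilon$ on $[0,q)$, where it was at least $G(q)+2\varepsilon$. On this interval $\phi\le\tilde\phi\le v^*$, so
$$\varepsilon\le\ln\frac G{G-\varepsilon}\le\lambda h(v^*)(\tilde\phi-\phi).$$
Also $R_{\tilde\phi}(\mathbf a)\le v^*S_i\le\Delta s_iv^*$. Hence (7) gives
$$\int_0^qW\le\lambda\Delta s_i\,v^*h(v^*). \tag{9}$$
Combine (8) and (9), and use $q\ge b_i$. ∎

The next lemma compares the two sides of Lemma 6 one strategy at a time. Put $\omega_i(\mathbf e):=s_i^{-1}\int_0^{b_i}w_{\mathbf e}$, so that $M_i=\int\omega_i\,d\mu$.

**Lemma 7.** *For every strategy $\mathbf e$ and round $i$, at least one of the following holds:*

1. *$w_{\mathbf e}\le c_i\,\omega_i(\mathbf e)$ on $[b_i,B_i)$;*
2. *$\Delta\,\omega_i(\mathbf e)\ge1$.*

*Proof.* If $q(\mathbf e)\le b_i$, the first case holds trivially. Otherwise, let $j$ be the first acceptance of $\mathbf e$. Then $\omega_i(\mathbf e)\ge c_j/c_i$.

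If $b_j\ge B_i$, then $w_{\mathbf e}=c_j$ on $[0,B_i)$, and the first case holds. If $j\ge i$, then $c_j/c_i\ge1$. If $j<i$ and $b_j<B_i$, then $c_j/c_i\ge b_i/b_j\ge1/\Delta$. ∎

**Proposition 4.** *A used strategy has at most $N:=\lfloor C\Delta/\kappa\rfloor$ late rejections.*

*Proof.* Let the strategy have quantity $q$, first acceptance $i$, and set of late rejections $\mathcal R$. We claim that every strategy $\mathbf e$ satisfies
$$\sum_{t\in\mathcal R}\frac1{s_t}\int_q^{q+b_t}w_{\mathbf e}\le C\Delta\,\omega_i(\mathbf e).$$
In the first case of Lemma 7, the left side is at most $\omega_i(\mathbf e)\sum_{t>i}c_i/c_t\le\omega_i(\mathbf e)/(\rho-1)$. In the second case, the claim follows from Lemma 4.

Integrating over $\mathbf e\sim\mu$ and applying Lemma 6 gives $|\mathcal R|\,\kappa M_i\le C\Delta M_i$. ∎

This already gives a polynomial number of histories. To lower the degree to two, we show that few of them can have nearly equal quantities.

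**Definition 3.** A *stem* is a history that has at most $N$ late rejections and ends either with its first acceptance or with a late rejection. A stem $\mathfrak n$ *covers* the unit $x$ if $q(\mathfrak n)\le x<q(\mathfrak n1^*)$.

**Lemma 8.** *Each unit is covered by at most $K_0:=J+J^2+\dots+J^{N+1}$ stems, where $J:=1+\lfloor\ln\Delta/\ln(1/\delta)\rfloor$.*

*Proof.* For any $y$, at most $J$ rounds $r$ satisfy $b_r\le y\le B_r$. Indeed, such a round has $y/\Delta\le b_r\le y$, and $b_{r+1}\le\delta b_r$.

Let a stem with first acceptance $i$ and late rejections $r_1<\dots<r_k$ cover $x$. Then $b_i\le x\le B_i$, which leaves at most $J$ choices of $i$. Put $y_j:=B_i-x-b_{r_1}-\dots-b_{r_{j-1}}$.

The inequality $x<q(\mathfrak n1^*)$ gives $y_j>b_{r_j}$. The quantity bought before round $r_j$ is $x+y_j-B_{r_j}$. It is at most $x$, so $y_j\le B_{r_j}$. Hence there are at most $J$ choices of $r_j$ once $i,r_1,\dots,r_{j-1}$ are known. These rounds determine the stem, and $k\le N$. ∎

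**Proposition 5.** *There is a constant $K=K(\alpha,\rho,\delta,\lambda)$ with the following property. For any rounds $i<t$, at most $K$ histories of length $t$ have positive probability, first accept at round $i$, and end with a rejection.*

*Proof.* Let $k$ be the number of these histories. Fix an integer $r\ge1$ with $K_0\Delta\rho^{-r}\le\kappa/2$. If $t-i\le r$, then $k\le2^r$. So assume that $t-i>r$.

By Corollary 1, each of the histories extends to a used strategy $\mathbf a$. Choose one for each history, and let $X$ be the union of the $k$ intervals $[q(\mathbf a),q(\mathbf a)+b_t)$.

Let $\mathfrak n$ be the longest stem that is a prefix of $\mathbf a_{1:t-1}$. It covers the whole interval of $\mathbf a$, because $q(\mathbf a^{+t})\le q(\mathfrak n1^*)$. It also determines $\mathbf a_{1:t}$. By Lemma 8, each unit thus lies in at most $K_0$ of the intervals, and Lemma 6 gives
$$k\kappa M_i\le\frac{K_0}{s_t}\int_XW. \tag{10}$$

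The set $X\subset[b_i,B_i)$ has length at most $kb_t$. Consider any strategy $\mathbf e$. In the first case of Lemma 7,
$$\frac1{s_t}\int_Xw_{\mathbf e}\le k\,\frac{c_i}{c_t}\,\omega_i(\mathbf e)\le k\rho^{-r}\omega_i(\mathbf e).$$
In the second case, we separate the rounds up to $t-r$ from the later ones:
$$\frac1{s_t}\int_Xw_{\mathbf e}\le\frac{c_{t-r}kb_t+S_{t-r+1}}{s_t}\le k\rho^{-r}+\Delta\alpha^{-r}.$$
In both cases the result is at most $\Delta(k\rho^{-r}+\Delta\alpha^{-r})\,\omega_i(\mathbf e)$.

Integrating over $\mathbf e\sim\mu$ and using (10), we obtain $k\kappa\le k\kappa/2+K_0\Delta^2\alpha^{-r}$. So we may take $K:=\max\{2^r,\ 2K_0\Delta^2\alpha^{-r}/\kappa\}$. ∎

Let $\mathfrak S_N$ be the set of strategies with at most $N$ late rejections. We arrive at our second main result.

**Theorem 2.** *Let $T\le\infty$, let the discounts satisfy (U), and let $D$ be $\lambda$-MHR. There are constants $N$ and $K$, depending only on $\alpha,\rho,\delta,\lambda$, such that under every optimal algorithm:*

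1. *the buyer's strategy belongs to $\mathfrak S_N$ almost surely;*
2. *for each finite $n\le T$, at most $1+n+Kn(n-1)/2$ histories of length $n$ have positive probability.*

*If $T<\infty$, then $\mathrm{OPT}$ is the maximum of the form (5) built on $\mathfrak S_N$. This form has fewer than $(T+1)^{N+1}$ variables, and it has a maximizer with $O(T^2)$ distinct coordinates.*

*Proof.* The first claim follows from Corollary 1 and Proposition 4.

There are $1+n$ histories of length $n$ without late rejections. Any other history of length $n$ is determined by its prefix up to the last rejection. Summing Proposition 5 over $i<t\le n$ gives the second claim.

Finally, a strategy in $\mathfrak S_N$ is specified by a set of at most $N+1$ rounds, so $|\mathfrak S_N|\le(T+1)^{N+1}$. By Remark 2, the form never exceeds $\mathrm{OPT}$, and it equals $\mathrm{OPT}$ at $v_j=P(\mu\{\mathbf a^j,\dots,\mathbf a^k\})$. These coordinates are finite by Lemma 5, and $v_{j+1}\ne v_j$ only if $\mathbf a^j$ is used. ∎

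### 4.3 Finite games: case study

We now show that Theorem 2 is sharp in two respects. Let $T<\infty$, $b_t=\beta^{t-1}$ and $s_t=\delta^{t-1}$. First, the order $T^2$ is attained in the basic example of [10].

**Proposition 6.** *Let $V$ be uniform on $[0,1]$. For every $\delta\in(0,1)$ there is $\beta_0>0$ such that, for each $\beta\in(0,\beta_0]$, every optimal algorithm uses $\Theta(T^2)$ strategies as $T\to\infty$.*

The proof is deferred to Appendix A.2. Second, increasing virtual values (regularity in the sense of Myerson [8]) are not enough.

**Proposition 7.** *Let $\beta<1/2<\delta<1$. For every $T$ there is a Myerson-regular distribution with finite mean for which every optimal algorithm uses at least $(2\delta)^{T-1}/(4\Delta)$ strategies.*

*Proof.* Take the Pareto distribution with $P(u)=u^{-1/\theta}$ and $\theta=1+2^{-T}$. Its virtual value is $(1-1/\theta)v$. A used strategy $\mathbf a$ contributes at most $\mu(\mathbf a)P(\mu(\mathbf a))S_1\le\Delta$ to $L(\mu)$. It thus suffices to show that $\mathrm{OPT}\ge(2\delta)^{T-1}/4$.

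Since $\beta<1/2$, the quantity orders the strategies $\mathbf a^0,\mathbf a^1,\dots$ lexicographically. Consider the law that gives mass $2^{-j}$ to $\{\mathbf a^j,\mathbf a^{j+1},\dots\}$ for each $j<2^T$.

For odd $j$, the strategies $\mathbf a^{j-1}$ and $\mathbf a^j$ differ only at round $T$. The units between their quantities contribute at least $2^{j/\theta}\,2^{-j-1}s_T\ge s_T/4$ to $L$. There are $2^{T-1}$ such $j$. ∎

### 4.4 Approximately optimal algorithms

Truncating the game, as in [10, Prop. 5], leaves a problem in $\varepsilon^{-O(1)}$ variables that need not be concave. Theorem 2 lets us find its global optimum to the required accuracy by dynamic programming.

**Proposition 8.** *Fix $\alpha,\rho,\delta,\lambda$. Under the conditions of Theorem 2, for any $T\le\infty$ and $\varepsilon\in(0,1/2)$, a tariff that earns at least $(1-\varepsilon)\mathrm{OPT}$ can be found with $\varepsilon^{-O(1)}$ arithmetic operations and evaluations of $P$.*

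The proof is given in Appendix A.3.

## 5 Conclusions

We extended the reduction of Vanunts and Drutsa to every horizon and every pair of discounts with finite optimal revenue. For a uniformly less patient buyer and a monotone hazard rate, we showed that optimal algorithms use $O(T^2)$ histories, and that this order cannot be lowered.

Our constants are large. The number $N$ is exponential in $C\lambda^2$, and the exponent in Proposition 8 grows with $K_0$. We do not know their true size. The number of used histories for an undiscounted seller, whom (U) excludes, also remains open.

## A Missing proofs

### A.1 Proof of Lemma 1 (from Section 2.3)

In the product topologies, the strategies and the algorithms form compact metrizable spaces. By Fatou's lemma, the surplus is jointly upper semicontinuous, so best replies exist.

A best reply at $v$ cannot be improved by rejecting everything from round $t$ on. Hence $\sum_{j\ge t}b_ja_jp_j\le vB_t$ for all $t$. Summation by parts with the non-decreasing weights $\bar c_j$ gives
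$$\sum_{j\ge t}s_ja_jp_j\le\sum_{j\ge t}\bar c_jb_ja_jp_j\le v\sum_{j\ge t}\bar c_jb_j. \tag{A.1}$$

Let $(\mathcal A^k,v^k,\mathbf a^k)\to(\mathcal A,v,\mathbf a)$, where each $\mathbf a^k$ is a best reply. For any $\mathbf e$ with finitely many acceptances,
$$\mathrm{Sur}(\mathcal A,v,\mathbf a)\ge\limsup_k\mathrm{Sur}(\mathcal A^k,v^k,\mathbf a^k)\ge\lim_k\mathrm{Sur}(\mathcal A^k,v^k,\mathbf e)=\mathrm{Sur}(\mathcal A,v,\mathbf e).$$
The surplus of any strategy is the limit of the surpluses of its truncations. So $\mathbf a$ is a best reply. By (A.1) and (1), the revenues converge as well.

It follows that the maximum defining $\mathrm{SRev}$ is attained, and that $\mathrm{SRev}$ is jointly upper semicontinuous. The same holds for the maximum over the best replies that start with a given history, taken as $-\infty$ if there are none. Hence the lexicographically first best reply of the largest revenue is Borel in $v$.

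Since $\mathrm{SRev}\le\bar\Gamma v$, Fatou's lemma shows that $\mathbb E[\mathrm{SRev}(\mathcal A,V)]$ is upper semicontinuous in $\mathcal A$. It therefore attains a finite maximum.

For the last claim, take an optimal algorithm. Fix $M>0$, a finite $n\le T$, and $0<\varepsilon<1/\bar c_n$. Cap the prices of each round $t$ at $(M\Gamma+1)/b_t$. A buyer with $v\le M$ accepts an affected price neither before nor after this change, so his best replies stay the same.

Let $\mathrm{Rev}_n$ be the revenue of the capped algorithm in the first $n$ rounds. Now multiply the prices of each round $t\le n$ by $1-\varepsilon c_t$. This adds $\varepsilon\,\mathrm{Rev}_n(\mathbf e)$ to the surplus of each strategy $\mathbf e$.

Every new best reply $\mathbf e$ at $v\le M$ therefore has $\mathrm{Rev}_n(\mathbf e)\ge\mathrm{Rev}_n(\mathbf a(v))$. It yields a revenue of at least $(1-\varepsilon\bar c_n)\mathrm{Rev}_n(\mathbf a(v))$. Let $\varepsilon\to0$, and then $n\to T$ and $M\to\infty$. ∎

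### A.2 Proof of Proposition 6 (from Section 4.3)

The upper bound is Theorem 2. For the lower bound, put
$$\eta:=\frac1{1+\Delta},\qquad Q:=\frac{24}{\eta\delta},\qquad \rho:=\frac\delta\beta,$$
and choose $\beta_0$ so that $\rho\ge4Q/\eta$. Then $2\beta\le\delta/4$ and $B_{t+1}\le2\beta b_t$, so the quantity orders strategies lexicographically.

For the uniform distribution, $\phi_\mu(x)=\mu\{q\le x\}$. By (2),
$$L(\mu)=\tfrac12\sum_{\mathbf a,\mathbf e}\mu(\mathbf a)\mu(\mathbf e)\,d(\mathbf a,\mathbf e).$$
Here $d$ is symmetric and vanishes on the diagonal. If $\mathbf a$ and $\mathbf e$ first differ at round $t$, with $e_t=1$, then
$$d(\mathbf a,\mathbf e)=\int_{q(\mathbf a)}^\infty w_{\mathbf e}=\sum_{j\ge t}s_je_j-c_t\sum_{j>t}b_ja_j\in[0,S_t].$$
Let $\mu$ be optimal. By the first-order condition on the simplex, every used strategy maximizes $\Psi(\mathbf a):=\sum_{\mathbf e}\mu(\mathbf e)\,d(\mathbf a,\mathbf e)$ over $\mathfrak S$.

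*Step 1: the probability of waiting decays at most geometrically.* Let $g_i$ be the probability of no acceptance before round $i$. We claim that $g_{i+1}\ge\eta g_i$.

If $g_{i+1}<g_i$, let $\mathbf a$ be the least used strategy with first acceptance $i$. For a used $\mathbf e$, the difference $d(\mathbf a,\mathbf e)-d(0^T,\mathbf e)$ is at most $0$ if $\mathbf e$ accepts before $i$. It is at most $-s_i$ if $\mathbf e$ first accepts at $i$, and at most $\Delta s_i$ otherwise. So $\Psi(\mathbf a)\ge\Psi(0^T)$ gives $g_i-g_{i+1}\le\Delta g_{i+1}$, as claimed. Consequently,
$$\sum_{j<i}c_j(g_j-g_{j+1})\le c_ig_i\sum_{r\ge1}(\rho\eta)^{-r}\le\frac{2c_ig_i}{\rho\eta}. \tag{A.2}$$

*Step 2: a bound on the mass that leaves a branch.* Fix $i$ and let $\mathbf a^*:=0^{i-1}1^*$. A strategy *leaves at* $t\ge i$ if it first differs from $\mathbf a^*$ at round $t$. Denote the probability of leaving at $t$ by $g_im_t$, so that $m_i\ge\eta$. Put
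$$\ell_t:=\sum_{u=i}^tm_u,\qquad y_t:=\sum_{u\ge t}\delta^{u-t}m_u\le1,\qquad k_t:=\frac{S_t-c_tB_{t+1}}{s_t}=1+\sum_{j=1}^{T-t}(\delta^j-\beta^j).$$

Suppose that $m_t>0$, and draw $\mathbf a$ from $\mu$ conditioned on leaving at $t$. Let
$$\xi:=b_t^{-1}\,\mathbb E\sum_{j>t}b_j(1-a_j)\in[0,2\beta].$$
Draw $\mathbf e\sim\mu$ independently. The conditional mean of $(d(\mathbf a,\mathbf e)-d(\mathbf a^*,\mathbf e))/s_t$ has the following bounds.

| Condition on $\mathbf e$ | Upper bound |
|---|---|
| first acceptance at $j<i$ | $2c_j/c_t$ |
| leaves at a round in $[i,t)$ | $-1-\rho\xi$ |
| leaves at $t$ | $-1-\frac\delta4\,\mathbb I\{t<T\}$ |
| agrees with $\mathbf a^*$ through round $t$ | $k_t+\xi$ |

The first, second and fourth rows follow directly from the formula for $d$. For the third row with $t<T$, note that $\mathbf a$ and $\mathbf e$ are conditionally independent and identically distributed. They differ at round $t+1$ with probability at most $1/2$. Hence the mean of $d(\mathbf a,\mathbf e)$ is at most $S_{t+1}-s_{t+1}/2$, while $d(\mathbf a^*,\mathbf e)\ge S_t-2\beta s_t$. For $t=T$, we have $\mathbf a=\mathbf e$ and $d(\mathbf a^*,\mathbf e)=s_T$.

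We insert these bounds into $\mathbb E[\Psi(\mathbf a)]\ge\Psi(\mathbf a^*)$ and divide by $s_tg_i$. The terms with $\xi$ add up to at most $\xi(1-\rho\ell_{t-1})$. This is at most $2/\rho$ for $t=i$. It is non-positive for $t>i$, since then $\ell_{t-1}\ge\eta$. Together with (A.2), we obtain
$$\frac\delta4\,m_t\,\mathbb I\{t<T\}\le k_t(1-\ell_t)-\ell_t+\frac6\eta\,\rho^{-(t-i+1)}. \tag{A.3}$$
In particular, $\mathbf a^*$ is used. Otherwise the last $t$ with $m_t>0$ would have $\ell_t=1$, contradicting (A.3).

*Step 3: a bound in the opposite direction.* For $t>i$, let $\mathbf a$ be $\mathbf a^*$ with round $t$ rejected. The difference $d(\mathbf a,\mathbf e)-d(\mathbf a^*,\mathbf e)$ is non-negative if $\mathbf e$ accepts before $i$. It equals $-s_t$ if $\mathbf e$ leaves before $t$, and it equals $k_ts_t$ if $\mathbf e=\mathbf a^*$.

If $\mathbf e$ leaves at $u\ge t$, then $d(\mathbf a,\mathbf e)\ge k_ts_t-S_u$ and $d(\mathbf a^*,\mathbf e)\le S_u$. Since $\Psi(\mathbf a)\le\Psi(\mathbf a^*)$, we get
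$$k_t(1-\ell_{t-1})-\ell_{t-1}\le2\Delta y_t. \tag{A.4}$$

*Step 4: counting.* Let $i\le t<T$. We have $y_t=m_t+\delta y_{t+1}$ and $k_t-k_{t+1}\le\delta^{T-t}$. If $m_t=0$, then $y_t=\delta y_{t+1}$. If $m_t>0$, then (A.3), together with (A.4) at round $t+1$, gives
$$y_t\le Q\big(y_{t+1}+\delta^{T-t}+\rho^{-(t-i+1)}\big).$$

Let $r:=\lfloor T/3\rfloor$ and $i\le r$. Let $n$ be the number of rounds $t\in[i,i+r)$ with $m_t>0$. Iterating over this range yields
$$\eta\le y_i\le Q^n\delta^{r-n}+Q^n\Delta\delta^r+\sum_{j\ge1}(Q/\rho)^j .$$
The last sum is at most $\eta/2$. Hence $(Q/\delta)^n\ge\eta^2\delta^{-r}/2$, and $n=\Omega(T)$ uniformly in $i\le r$.

Each pair $i<t$ with $m_t>0$ gives a used strategy with first acceptance $i$ and first late rejection $t$. These strategies are distinct, and there are $\Omega(T^2)$ of them. ∎

### A.3 Proof of Proposition 8 (from Section 4.4)

Let $\mu$ be the law of an optimal algorithm, and put $\bar p:=P(u_0)$. By Lemma 5, $\phi_\mu\le\bar p$ on $[0,\Gamma)$. Posting the constant price $\bar p$ shows that $\bar p\le\mathrm{OPT}/u_0$.

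Let $n\le T$ be the least round with $S_{n+1}\le\varepsilon u_0/3$, so that $n=O(\log(1/\varepsilon))$. Consider the strategies that have at most $N$ late rejections in the first $n$ rounds and reject afterwards. List them as $\mathbf a^1,\dots,\mathbf a^k$, with quantities $q^1\ge\dots\ge q^k=0$. Here $k\le(n+1)^{N+1}$. Put $m:=\lceil3k\Delta/(\varepsilon u_0)\rceil$.

*Discretization.* We modify $\mu$ twice. First, replace all decisions after round $n$ by rejections. By Theorem 2, the resulting law is concentrated on the list. Second, round the mass of each set $\{\mathbf a^1,\dots,\mathbf a^j\}$ down to a multiple of $1/m$. This changes the mass of each strategy by less than $1/m$.

Neither step raises $G$, so neither lowers the marginal price. Evaluating the revenue with the original $\phi_\mu$, we see that $L$ drops by at most
$$\bar pS_{n+1}+k\Delta\bar p/m\le\tfrac23\,\varepsilon\,\mathrm{OPT}.$$

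Next, replace each $c_t$ by $\lfloor mc_t\rfloor/m$ in the definition of $w_{\mathbf a}$ and in (2). Call the results $\hat w_{\mathbf a}$ and $\hat L$. Since $c_t\ge1$, we have $(1-\varepsilon/3)L\le\hat L\le L$. It therefore suffices to maximize $\hat L$ over the laws on the list whose masses $\mu_1,\dots,\mu_k$ are multiples of $1/m$. By the proof of Proposition 2, the tariff of a maximizer earns at least $(1-\varepsilon)\mathrm{OPT}$.

*Dynamic programming.* Put $G_j:=\sum_{i\le j}\mu_i$, and let $\hat W_j$ be the restriction of $\sum_{i\le j}\mu_i\hat w_{\mathbf a^i}$ to $[0,q^j)$. Then
$$\hat L=\sum_{j<k}P(G_j)\int_{q^{j+1}}^{q^j}\hat W_j .$$
The state $(G_j,\hat W_j)$ determines the $j$-th term. Together with $\mu_{j+1}$, it also determines the next state. So we must find a longest path, ending with $G_k=1$, in a graph with $k$ layers. Each $\hat W_j$ is a step function with at most $kn$ steps, and it remains to count the states.

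Fix $j<k$. Choose $x<q^j$ so close to $q^j$ that all $\hat w_{\mathbf a^i}$ with $i\le j$ are constant on $[x,q^j)$. Their restrictions to $[0,q^j)$ are then determined by their restrictions to $[0,x]$.

If $\tau_x(\mathbf a^i)$ is the first acceptance of $\mathbf a^i$, then $\hat w_{\mathbf a^i}$ is constant on $[0,x]$. Otherwise, let $\mathfrak n$ be the longest stem that is a prefix of $\mathbf a^i$ and ends before round $\tau_x(\mathbf a^i)$. This stem covers $x$, and $\hat w_{\mathbf a^i}=\hat w_{\mathfrak n1^*}$ on $[0,x]$.

By Lemma 8, $\hat W_j$ is thus a constant plus a combination of at most $K_0$ fixed functions, with coefficients in $\{0,1/m,\dots,1\}$. The constant is a multiple of $m^{-2}$ and does not exceed $c_n\le\alpha^{-n}$. Each layer therefore has at most
$$(m+1)^{K_0+1}(m^2\alpha^{-n}+1)=\varepsilon^{-O(1)}$$
states, and each state has at most $m+1$ successors. ∎
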